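# Rumor source detection on grown increasing trees: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuchs and Yu determined the limiting probability that the rumor center of a random increasing tree is its root for the three grown simple families: $d$-ary trees, recursive trees and generalized plane-oriented recursive trees. In this note, we give one elementary proof for all three families. We show that the detection probability is obtained by iterating $p_{m+1}=(mp_m-1)/(m-a)$ over the second half of the growth process, where the constant $a$ specifies the family. The exact probabilities, their limits and the monotonicity of the limits then follow in a few lines, without generating functions or probabilistic limit theorems.

## 1 Introduction and Results

A rumor that starts at one node and reaches one new node at a time traces out an increasing tree. Shah and Zaman [11] asked how the source can be recovered once the order of the nodes is forgotten, and they suggested the *rumor center* as an estimator. Fuchs and Yu [4, Theorem 1.5] found its limiting detection probability for all grown simple families of increasing trees. Their proof treats the three families separately by generating functions. Two of the cases also use coefficient asymptotics and the approximation of sums by integrals.

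Other approaches are available. For recursive trees, the limit $1-\ln 2$ goes back to Haigh [5] and Moon [8]; see [1] for the history. Shah and Zaman [12] and Dong, Zhang and Tan [2] treated regular trees with Pólya urns, an argument which carries over to $d$-ary trees but uses that the root has a fixed number of positions for children. Durant and Wagner [3, Theorem 6] covered all three families at once and even found the limit law of the depth of the centroid, which is the same node as the rumor center. They used generating functions, the Euler–Maclaurin formula and a uniform tail bound. Finally, the subtrees of the root form a Chinese restaurant process; see Pitman [10, Chapter 3] and Janson [6]. The limits can therefore also be deduced from the convergence of the relative subtree sizes and the law of a size-biased pick from their limit [6, Lemmas 3.2 and 4.1].

The last approach is the closest to ours. We borrow from it the normalization of the weights and the exchangeability of the labels, which we prove directly. We then observe that exchangeability gives a first-order recurrence for the required probability itself. Consequently, no subtree size distribution has to be determined, either exactly or in the limit.

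We first fix the definitions.

**Rumor Center.** Let $\Gamma$ be a tree with $n$ nodes, and let $\Gamma^v_u$ be the subtree formed by $u$ and its descendants when $\Gamma$ is rooted at $v$. A *rumor center* is a node $v$ maximizing

$$R(v,\Gamma)=n!\prod_{u}\frac1{|\Gamma^v_u|}.$$

A *branch* of a rooted tree is the node set of a component that remains when the root is deleted. We need the following known fact.

**Lemma 1.1** (Shah and Zaman [11]). *The root of a tree with $n$ nodes is a rumor center if and only if all branches have size at most $n/2$. It is the only rumor center if and only if all branches have size less than $n/2$.*

*Proof.* Let $u$ be a child of $v$ and let $s$ be the size of the subtree at $u$. The products defining $R(u,\Gamma)$ and $R(v,\Gamma)$ differ only in the factors of $u$ and $v$, and so $R(u,\Gamma)/R(v,\Gamma)=s/(n-s)$. Now $s$ is at most the size of the branch containing $u$, with equality if $v$ is the root. Both claims follow. ∎

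**Grown Simple Families of Increasing Trees.** The tree $T_1$ consists of the root $1$. To obtain $T_{m+1}$ from $T_m$, we attach the node $m+1$ to a node $v$ chosen with probability proportional to its *weight*

$$1-a+a\deg(v),$$

where $\deg(v)$ is the current number of children of $v$. The evolution processes of the three grown families (see [4, 9] and Remark 2.3) are the following cases.

| Family | $a$ | Weight proportional to |
|---|---|---|
| $d$-ary trees, $d\in\{2,3,\dots\}$ | $-1/(d-1)$ | $d-\deg(v)$ |
| Recursive trees | $0$ | $1$ |
| Generalized plane-oriented recursive trees (PORTs), real $r>1$ | $1/r$ | $\deg(v)+r-1$ |

Throughout, $a$ is one of these values. Since $R$ does not depend on the order of children, we regard $T_m$ as unordered.

**Results.** Let $C_n$ be the event that the root is the only rumor center of $T_n$. Thus a tie counts as a failure, as in the computations of [4]. We will prove the following result.

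**Theorem 1.2** (Fuchs and Yu [4, Theorem 1.5]).

(a) *($d$-ary Trees) For $d\ge2$,*
$$\lim_{n\to\infty}P(C_n)=k_{d\text{-ary}}=1-d+d\,2^{-1/(d-1)}.$$
*This is strictly increasing in $d$ and tends to $1-\ln2$ as $d\to\infty$. In particular, $\frac32\sqrt2-2\le k_{d\text{-ary}}<1-\ln 2$ for $d\ge3$.*

(b) *(Recursive Trees) $\lim_{n\to\infty}P(C_n)=1-\ln2$.*

(c) *(Generalized PORTs) For $r>1$,*
$$\lim_{n\to\infty}P(C_n)=k_r=r-(r-1)2^{1/r}.$$
*This is strictly decreasing in $r$, tends to $1$ as $r\to1$ and tends to $1-\ln 2$ as $r\to\infty$. In particular, $1-\ln2<k_r<1$.*

*The limits are the same under any rule for breaking ties.*

Everything will follow from the next result. Note that its threshold $h$ stays fixed while the tree grows.

**Theorem 1.3.** *Fix one of the three families and an integer $h\ge1$. Let $p_m$ be the probability that all branches of $T_m$ have size less than $h$. Then $p_h=1$ and*

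$$p_{m+1}=\frac{mp_m-1}{m-a}\qquad(h\le m<2h).\tag{1.1}$$

The rest of the note is organized as follows. Section 2 contains the complete proofs of Theorems 1.3 and 1.2. Section 3 is an independent supplement on the variant of $d$-ary trees from which Fuchs and Yu derived part (a).

## 2 $d$-ary Trees, Recursive Trees and Generalized PORTs

In this section, we prove Theorem 1.3 and deduce Theorem 1.2.

A branch of size $j$ has $j-1$ edges, so its total weight is $j(1-a)+a(j-1)=j-a$. Likewise, $T_m$ has total weight $m-a$. Hence, given $T_m$,

$$\text{node } m+1 \text{ joins a given branch of size } j \text{ with probability } \frac{j-a}{m-a}.\tag{2.1}$$

The only other ingredient is exchangeability (compare [6, Section 3]).

**Lemma 2.1.** *Subsets of $\{2,\dots,m\}$ of the same size are equally likely to be a branch of $T_m$.*

*Proof.* Let $T$ be an increasing tree on $\{1,\dots,m\}$, that is, a rooted tree in which every child has a larger label than its parent. Multiplying the attachment probabilities gives

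$$P(T_m=T)=\frac{\prod_{v}\prod_{0\le i<\deg(v)}(1-a+ai)}{\prod_{1\le i<m}(i-a)},\tag{2.2}$$

which does not depend on the labeling of $T$.

Let $S,S'\subseteq\{2,\dots,m\}$ have the same size, and let $S$ be a branch of $T$. Relabel $T$ by mapping $S$ onto $S'$ and the complement of $S$ onto the complement of $S'$, both in increasing order. The root keeps the label $1$, and the only edge between $S$ and its complement starts at the root. So the new tree is increasing and has $S'$ as a branch. This relabeling is reversible, and it preserves probabilities by (2.2). ∎

*Proof of Theorem 1.3.* Since $T_h$ has only $h-1$ non-root nodes, $p_h=1$.

Let $b_{m,j}$ be the expected number of branches of size $j$ in $T_m$. A set $S\subseteq\{2,\dots,m\}$ of size $j\ge1$ is a branch of $T_{m+1}$ exactly when it is a branch of $T_m$ and node $m+1$ does not join it. By Lemma 2.1 and (2.1),

$$\frac{b_{m+1,j}}{\binom mj}=\frac{b_{m,j}}{\binom{m-1}j}\cdot\frac{m-j}{m-a}.$$

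Since $\binom mj/\binom{m-1}j=m/(m-j)$, the factor $m-j$ cancels:

$$b_{m+1,j}=\frac m{m-a}\,b_{m,j}\qquad(1\le j<m).\tag{2.3}$$

A branch of size $m$ occurs in $T_{m+1}$ exactly when the nodes $3,\dots,m+1$ all join the branch of node $2$. Thus, again by (2.1),

$$b_{m+1,m}=\prod_{i=2}^m\frac{i-1-a}{i-a}=\frac{1-a}{m-a}.$$

Now let $h\le m<2h$. Both $T_m$ and $T_{m+1}$ have fewer than $2h$ non-root nodes, so each has at most one branch of size at least $h$. The probability that such a branch exists is therefore the expected number of such branches. Hence

$$1-p_{m+1}=\sum_{j=h}^{m}b_{m+1,j}=\frac{m}{m-a}\,(1-p_m)+\frac{1-a}{m-a},$$

which is (1.1). ∎

*Proof of Theorem 1.2.* For $a=0$, (1.1) reads $p_{m+1}=p_m-1/m$. For $a\ne0$, it reads $p_{m+1}-\frac1a=\frac m{m-a}\left(p_m-\frac1a\right)$. Consequently, for $h\le n\le2h$,

$$p_n=\begin{cases}\displaystyle 1-\sum_{m=h}^{n-1}\frac1m,&a=0,\\[3ex]\displaystyle\frac1a+\Bigl(1-\frac1a\Bigr)\prod_{m=h}^{n-1}\frac m{m-a},&a\ne0.\end{cases}\tag{2.4}$$

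By Lemma 1.1, the choice $h=\lceil n/2\rceil$ gives $P(C_n)$, and the choice $h=\lfloor n/2\rfloor+1$ gives the probability that the root is one of the rumor centers. The detection probability under any tie-breaking rule lies between these two numbers.

For both choices, the sum in (2.4) tends to $\ln2$. The product then tends to $2^a$, because $\ln\frac m{m-a}=\frac am+O(m^{-2})$. So the detection probability tends to

$$k(0)=1-\ln2,\qquad k(a)=\frac1a+\Bigl(1-\frac1a\Bigr)2^a\quad(a\ne0).$$

Setting $a=-1/(d-1)$, $a=0$ and $a=1/r$ gives the three limits.

For the remaining claims, write both cases as

$$k(a)=2^a\Bigl(1-\int_{1/2}^1x^{a-1}\,dx\Bigr)$$

and view this as a function on $[-1,1]$. Both factors are continuous and strictly increasing. The first is positive and the second vanishes at $a=-1$. Hence $k$ is continuous and strictly increasing, with

$$k(-1)=0,\qquad k(-\tfrac12)=\tfrac32\sqrt2-2,\qquad k(0)=1-\ln2,\qquad k(1)=1.$$

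Since $-1/(d-1)$ increases to $0$ as $d$ grows, and $1/r$ decreases from $1$ to $0$ as $r$ runs through $(1,\infty)$, the proof is complete. ∎

**Remark 2.2.** With $h=\lceil n/2\rceil$, formula (2.4) contains the exact expressions of [4, Theorems 3.1 and 4.2] and their $d$-ary counterpart. Moreover, the numerator in (1.1) is nonnegative because $p_{m+1}\ge0$. Induction on $m$ therefore shows that, across the three families, $P(C_n)$ is nondecreasing in $a$ for every fixed $n$.

**Remark 2.3.** In [4], the families are first introduced by giving an ordered increasing tree a probability proportional to $\prod_v\phi_{\deg(v)}$, where $\phi_\ell=\binom d\ell$, $1/\ell!$ and $\binom{r+\ell-2}{\ell}$, respectively. The known equivalence with the evolution process [9] is visible in (2.2). Indeed,

$$\prod_{0\le i<\ell}(1-a+ai)=c^\ell\,\ell!\,\phi_\ell$$

with $c=1/(d-1)$, $1$ and $1/r$, respectively. The powers of $c$ multiply to the constant $c^{m-1}$, and $T$ has $\prod_v\deg(v)!$ orderings.

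**Remark 2.4.** Closed formulas for the branch counts are known; see Kuba and Panholzer [7]. We therefore do not claim (2.3) as new. The simplification comes from the fact that its multiplier does not depend on $j$, so that it can be summed over the large branches without ever being solved.

## 3 Generalized $d$-ary Trees

Fuchs and Yu obtained part (a) from a model in which the root has $d_1$ positions for children, every other node has $d_2$, and each new node takes a uniformly chosen free position. Our proof bypasses this model. For completeness, we derive their result for it by the urn argument that Shah and Zaman [12] used for regular trees. No novelty is claimed here.

**Theorem 3.1** (Fuchs and Yu [4, Theorem 1.7]). *Let $d_1,d_2\ge2$, and set $\alpha=1/(d_2-1)$ and $\beta=(d_1-1)/(d_2-1)$. Then, in this model,*

$$\lim_{n\to\infty}P(C_n)=1-d_1+d_1I_{1/2}(\alpha,\beta),$$

*where $I_x(\alpha,\beta)$ is the regularized incomplete beta function.*

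*Proof.* Let $J_n$ be the size of the subtree in the first position of the root. By Lemma 1.1 and symmetry, $P(C_n)=1-d_1P(J_n\ge n/2)$.

Suppose that $i$ non-root nodes lie inside this subtree and $\ell$ lie outside. Then there are $(d_2-1)(\alpha+i)$ free positions inside and $(d_2-1)(\beta+\ell)$ outside. Hence any prescribed sequence of $i$ steps inside and $\ell$ steps outside has probability

$$\frac{B(\alpha+i,\beta+\ell)}{B(\alpha,\beta)}=E\bigl[X^i(1-X)^\ell\bigr],$$

where $B$ is the beta function and $X$ has the $\mathrm{Beta}(\alpha,\beta)$ distribution. So $J_n$ has the law of a variable that is $\mathrm{Binomial}(n-1,X)$ given $X$. By Chebyshev's inequality, $J_n/n\to X$ in distribution. As $X$ has a density, $P(J_n\ge n/2)\to1-I_{1/2}(\alpha,\beta)$. ∎
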